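# THE PROJECTION AND CONTRACTION METHOD OF LEVENBERG–MARQUARDT TYPE FOR THE INDEFINITE TRUST REGION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\frac12x^THx+c^Tx$ subject to $\|x\|\le a$, where the smallest eigenvalue $-\sigma$ of $H$ is negative. We apply He's projection and contraction method of Levenberg–Marquardt type, a form of Douglas–Rachford splitting, with scaling parameter $\mu$. The general nonconvex theory of this splitting requires $\mu<1/\|H\|$ and yields stationary points. We prove that for $\mu\le1/(3\sigma)$, however large $\|H\|$ is, the method converges linearly from an explicit starting point to the global minimizer, provided that the optimal multiplier exceeds $\sigma$. If the multiplier equals $\sigma$, a random perturbation of that point gives convergence to a global minimizer with probability one. The constant $1/3$ cannot be raised to $1/2$, and for general convex feasible sets no such constant exists. The proof uses a distance which is quadratic on the nonnegative eigenspace of $H$ and of entropy type on the negative one.

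*Key words:* Trust region problem, Projection and contraction method, Douglas–Rachford splitting, Global minimizer.

## 1. Introduction

Let $H$ be a symmetric $n\times n$ matrix, $c\in R^n$ and $a>0$. The trust region problem is

$$f(x):=\tfrac12x^THx+c^Tx=\min,\qquad x\in\Omega:=\{x\mid\|x\|\le a\}.\tag{1}$$

For positive semidefinite $H$, He [9] solves (1) by projection and contraction (PC) methods. His choice of scaling is derived from the scheme of Levenberg–Marquardt type [9, (25)],

$$x^{k+1}=x^k-(I+\mu H)^{-1}e(x^k,\mu),\qquad e(x,\mu)=x-P_\Omega[x-\mu(Hx+c)].\tag{2}$$

One factorization serves all iterations. For every $\mu>0$, each step reduces $\|(I+\mu H)(x^k-x^*)\|^2$ by at least $\|e(x^k,\mu)\|^2$. Hence $\mu$ need not be tied to $\|H\|$, and He recommends tying it to the Lagrange multiplier $\lambda^*$ instead.

In trust region methods $H$ is often indefinite. We ask whether the freedom in choosing $\mu$ survives in that case, and what the method then contracts.

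Several earlier results are close to this question. Problem (1) can be solved globally by Newton's method on the multiplier [13] and by the Lanczos method [5,7]. Beck and Vaisbourd [1] showed that suitably started projected and conditional gradient methods also reach a global minimizer; see [5,10,14] for further results. The arguments for these gradient methods combine a sign condition with the descent of $f$ along feasible iterates. Scheme (2) is neither a feasible method nor a descent method.

Scheme (2) is an instance of Douglas–Rachford splitting [12]. For a smooth nonconvex $f$, the theories of Li and Pong [11] and of Themelis and Patrinos [15] give stationarity of the limit points, under conditions which imply $\mu<1/\|H\|$. Larger steps are allowed in [6,8] when the negative curvature of one term is offset by the other. At the solution the ball supplies the modulus $\lambda^*/2$, so this approach needs $\lambda^*$ to be at least twice $|\lambda_{\min}(H)|$. That excludes the hard case and all problems near it. Finally, Benoist [2] found a Lyapunov function for the splitting applied to a sphere and a line, answering a question of Borwein and Sims [4].

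Let $\lambda_{\min}(H)=-\sigma<0$ and $L=\max\{\lambda_{\max}(H),0\}$. Our results are as follows.

- If $\mu\le1/(3\sigma)$ and $\lambda^*>\sigma$, then (2), started at $-\mu(I+\mu H)^{-1}c$, converges linearly to the global minimizer. If $\lambda^*=\sigma$, a randomly perturbed start leads to a global minimizer with probability one.
- If $\mu\le1/(4\sigma)$ and $\lambda^*>\sigma$, the error bound from that start gains one digit every $O\big(1+\mu L+1/(\mu(\lambda^*-\sigma))\big)$ steps. For a suitable $\mu$ this number grows only like $\sqrt L$.
- The method can fail for every value of $\mu\sigma$ in $[1/2,1)$. If the ball is replaced by a line segment, it can fail for every value in $(0,1)$.

To our knowledge, this is the first global convergence theorem for the splitting on the general indefinite problem (1) in which the admissible step does not depend on $L$. Since $\lambda^*\ge\sigma$, one third of He's parameter $1/\lambda^*$ is always admissible.

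### 1.1. Outline and notation

Section 2 rewrites (2) in an eigenbasis of $H$. Section 3 treats large multipliers, for which a norm is contracted. Section 4 treats the remaining multipliers and contains the main argument. Starting points and global convergence are discussed in Section 5, and Section 6 gives examples.

We write $\|v\|$ for the Euclidean norm, $\|v\|_M^2=v^TMv$, and $P_\Omega$ for the projection on $\Omega$. The successor of $x$ under (2) is $x^+$. The eigenspace of $H$ for $-\sigma$ is $E$. Throughout, $\sigma>0$ and $0<\mu\sigma<1$.

### 1.2. Basic observations

By [13], $x^*$ is a global solution of (1) if and only if there is a $\lambda^*$ with

$$(H+\lambda^*I)x^*=-c,\qquad \lambda^*\ge\sigma,\qquad\|x^*\|=a.\tag{3}$$

It follows that for every $x$

$$f(x)-f(x^*)=\tfrac12(x-x^*)^T(H+\lambda^*I)(x-x^*)+\tfrac12\lambda^*(a^2-\|x\|^2).\tag{4}$$

If $\lambda^*>\sigma$, the solution is unique. This holds whenever $c$ is not orthogonal to $E$. If $\lambda^*=\sigma$, then $c\perp E$, and the solutions are the points of $x^*+E$ with norm $a$.

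Replacing $(H,c,x)$ by $(\mu H,\mu c/a,x/a)$ turns (2) into the same scheme with

$$\mu=1,\qquad a=1,\tag{5}$$

and multiplies $\sigma$, $L$ and $\lambda^*$ by $\mu$. **We assume (5) in Sections 2–4 and 6, and in all proofs.**

## 2. The Equivalent Recursion

For a point $x$ put

$$z=x-(Hx+c),\qquad p=P_\Omega(z),\qquad e=x-p,\qquad\lambda=\max\{\|z\|-1,0\}.$$

Then $z=(1+\lambda)p$ and $\lambda(1-\|p\|^2)=0$. At a solution these quantities are $z^*=(1+\lambda^*)x^*$, $x^*$, $0$ and $\lambda^*$.

From $(I+H)x^+=Hx+p$ we obtain

$$(I+H)z^+=Hz+(I-H)p-c=(I+\lambda H)p-c.\tag{6}$$

The first equality holds for any closed convex $\Omega$. It can be written as $z^+=z-p+(I+H)^{-1}(2p-z-c)$, which is the Douglas–Rachford iteration.

For the analysis we use an orthonormal eigenbasis, so that $H=\operatorname{diag}(h_i)$, and put $N=\{i\mid h_i<0\}$. Fix a solution $x^*$ and let

$$d=x-x^*,\qquad w=p-x^*=d-e,\qquad S_i=(\lambda-\lambda^*)(p_i^2-x_i^{*2}).$$

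The numbers $S_i$ may have either sign, but

$$\sum_iS_i=\lambda^*(1-\|p\|^2)\ge0.\tag{7}$$

We shall find for each coordinate a function which decreases by at least $S_i$, and then add.

**Lemma 1.** *If $h_i\ge0$, then*

$$(1+h_i)^2\big(d_i^2-(d_i^+)^2\big)=S_i+(\lambda+\lambda^*)w_i^2+2h_id_i^2+e_i^2,\tag{8}$$

$$(1+h_i)^2(d_i^+)^2\le\Big(\frac L2+\frac1{\lambda^*}\Big)(\lambda^*w_i^2+2h_id_i^2).\tag{9}$$

*If $h_i=-s<0$, then*

$$(1-s^2)\big(d_i^2-(d_i^+)^2\big)=S_i+(\lambda+\lambda^*-2s)w_i^2+\frac{(1+s)(1-2s)}{1-s}\,e_i^2.\tag{10}$$

*Proof.* We have $\lambda p-\lambda^*x^*=(z-z^*)-w=e-Hd$. Multiplying the $i$-th coordinate by $2w_i$ gives

$$2w_i(e_i-h_id_i)=S_i+(\lambda+\lambda^*)w_i^2.\tag{11}$$

Since $d_i^+=d_i-e_i/(1+h_i)$, the left side of (8) is

$$2(1+h_i)d_ie_i-e_i^2=2w_i(e_i-h_id_i)+2h_id_i^2+e_i^2.$$

The left side of (10) is

$$2(1+s)d_ie_i-\frac{1+s}{1-s}e_i^2=2w_i(e_i+sd_i)-2sw_i^2+(1+s)\Big(2-\frac1{1-s}\Big)e_i^2.$$

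Both identities now follow from (11). Inequality (9) is the Cauchy–Schwarz inequality applied to $(1+h_i)d_i^+=h_id_i+w_i$. ∎

## 3. The Convergence Behaviour for Large Multipliers

Let $M=\operatorname{diag}\big((1+h_i)(1+|h_i|)\big)$. For positive semidefinite $H$ this would be He's matrix $(I+H)^2$. The following theorem uses the curvature of the ball in the spirit of [6,8].

**Theorem 1.** *Let $\sigma<1/2$ and $\lambda^*>2\sigma$. Then for every $x\in R^n$*

$$\Big(1+\frac1{K_1}\Big)\|x^+-x^*\|_M^2\le\|x-x^*\|_M^2,\qquad K_1=\frac L2+\frac1{\lambda^*-2\sigma}+\frac1{1-2\sigma}.$$

*Proof.* For $h_i=-s<0$ we have $d_i^+=w_i-se_i/(1-s)$. Hence

$$(1-s^2)(d_i^+)^2\le(|w_i|+|e_i|)^2\le K_1\big((\lambda^*-2\sigma)w_i^2+(1-2\sigma)e_i^2\big).$$

Together with (9), this shows that the right sides of (8) and (10) are at least $S_i+M_{ii}(d_i^+)^2/K_1$. Sum over $i$ and use (7). ∎

For $\lambda^*\le2\sigma$ the scheme may have fixed points which are not global solutions (Example 1). The starting point must then be restricted.

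## 4. The Convergence Behaviour for Small Multipliers

In this section we assume

$$\sigma\le\tfrac13,\qquad\lambda^*+\sigma\le1.\tag{12}$$

If the first inequality holds and the second fails, then $\lambda^*>2\sigma$ and Theorem 1 applies. Thus the two sections cover all problems with $\sigma\le1/3$.

We first bound the multiplier estimates $\lambda$.

**Lemma 2.** *Under (12), $\|z\|\le2$ implies $\|z^+\|\le2$.*

*Proof.* Put $\xi=1-\lambda\in[0,1]$, $\tau=\sigma/(1-\sigma)\le1/2$ and $\delta=\tau\xi$. By (3) and (6),

$$z_i^+=\alpha(\eta_i)p_i+\beta(\eta_i)x_i^*,\qquad\eta_i=\frac{h_i}{1+h_i}\in[-\tau,1],$$

where $\alpha(\eta)=1-\eta\xi$ and $\beta(\eta)=1-(1-\eta)(1-\lambda^*)$. We claim that

$$\frac{\alpha(\eta)^2}{1+\delta}+\frac{\beta(\eta)^2}{1-\delta}\le2\qquad(-\tau\le\eta\le1).\tag{13}$$

The left side is convex in $\eta$, so it suffices to check the endpoints. At $\eta=-\tau$ we have $\alpha=1+\delta$, and by (12)

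$$0\le\beta=\frac{\lambda^*-\sigma}{1-\sigma}\le1-\tau\le1-\delta.$$

At $\eta=1$ the left side is at most $(1-\xi)+(1-\xi/2)^{-1}\le(1-\xi)+(1+\xi)$. This proves (13).

The Cauchy–Schwarz inequality now gives $(z_i^+)^2\le2\big((1+\delta)p_i^2+(1-\delta)x_i^{*2}\big)$. Summation yields $\|z^+\|^2\le4$. ∎

Let $D(y)=y-1-\ln y\ge0$ for $y>0$. For real numbers $y,y^*$ with $yy^*>0$ define

$$\Phi(y,y^*)=\tfrac12(y^2-y^{*2})-y^{*2}\ln\frac y{y^*}=\tfrac12(y-y^*)^2+y^{*2}D\Big(\frac y{y^*}\Big).\tag{14}$$

Put $\Phi(y,0)=y^2/2$ for all real $y$. The function $\Phi$ is convex in $y$, vanishes at $y^*$, and is at least $\frac12(y-y^*)^2$. It is half the Kullback–Leibler divergence between $y^{*2}$ and $y^2$. The choice is suggested by the convexity of (1) in squared eigencoordinates, due to Ben-Tal and Teboulle [3], and by Volterra's function for predator–prey systems.

Our distance to the solution is

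$$W(x)=\sum_{i\notin N}(1+h_i)^2d_i^2+\sum_{i\in N}\omega_i\Phi(z_i,z_i^*),\qquad\omega_i=\frac{1+h_i\lambda^*}{(1-h_i)(1+\lambda^*)}.\tag{15}$$

We use it on the set

$$X=\{x\mid\|z\|\le2,\ \text{ and } z_ix_i^*>0\text{ for all }i\in N\text{ with }x_i^*\ne0\}.$$

The next lemma replaces (10).

**Lemma 3.** *Assume (12), and let $x\in X$. Then $x^+\in X$. For each $i$ with $h_i=-s<0$ we have $\omega_i\ge7/20$ and*

$$\omega_i\big(\Phi(z_i,z_i^*)-\Phi(z_i^+,z_i^*)\big)=S_i+R_i,$$

*where*

$$R_i\ge(\lambda^*-s)\,\omega_i\Phi(z_i^+,z_i^*)\qquad\text{and}\qquad R_i\ge\frac{e_i^2}{40}.\tag{16}$$

*Proof.* We omit the index $i$ and the second argument of $\Phi$. Put

$$t=\frac{\lambda-\lambda^*}{1+\lambda^*},\qquad b=\frac{s(1+\lambda^*)}{1-s\lambda^*},\qquad q=\frac{1-s\lambda^*}{(1-s)(1+\lambda^*)}.$$

Since $s\le1/3$ and $s\le\lambda^*\le1-s$, we have $s\lambda^*\le2/9$, $s(1+\lambda^*)\le5/9$ and $(1+s)(1+\lambda^*)\le20/9$. Therefore

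$$0<b\le\frac57,\qquad\omega=\frac1{(1+\lambda^*)(1+b)}\ge\frac7{20},\qquad\frac1q-1=\frac{\lambda^*-s}{1-s\lambda^*}\ge\lambda^*-s\ge0.\tag{17}$$

We split the step (6) into a rescaling and an averaging with $z^*$:

$$z=(1+\lambda^*)(1+t)p,\qquad\tilde z:=(1+\lambda^*)(1-bt)p,\qquad z^+=q\tilde z+(1-q)z^*.\tag{18}$$

Here $1+t>0$, and $1-bt=(1-s\lambda)/(1-s\lambda^*)>0$ because $\lambda\le1$. If $z^*\neq0$, then $\tilde z$ and $z^+$ have the sign of $z^*$. With Lemma 2 this gives $x^+\in X$.

*The rescaling.* We have

$$\tfrac12(z^2-\tilde z^2)=(1+\lambda^*)^2(1+b)\,t\,p^2+\frac{1-b}{2(1+b)}(z-\tilde z)^2,$$

$$\ln\frac{1+t}{1-bt}=(1+b)t-D(1+t)+D(1-bt).$$

Since $\omega(1+\lambda^*)^2(1+b)t=\lambda-\lambda^*$, it follows that

$$\omega\big(\Phi(z)-\Phi(\tilde z)\big)=S+\frac{\omega(1-b)}{2(1+b)}(z-\tilde z)^2+\omega z^{*2}\big[D(1+t)-D(1-bt)\big].\tag{19}$$

This also holds when $z^*=0$.

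The bracket in (19) is nonnegative. For $t\le0$ this follows from

$$D(1+t)\ge t^2/2\ge b^2t^2/2\ge D(1-bt).$$

For $t>0$ we have $\lambda^*<\lambda\le1$. The function $y\mapsto(1+y)(1-sy)$ is nondecreasing on $[0,1]$, because $s\le1/3$. Hence $(1+t)(1-bt)\ge1$. As $D$ decreases on $(0,1]$, and $y-1/y\ge2\ln y$ for $y\ge1$, we get

$$D(1-bt)\le D\big(1/(1+t)\big)\le D(1+t).$$

From (17) and (19) we conclude that

$$R\ge\frac\omega{12}(z-\tilde z)^2+\omega\big(\Phi(\tilde z)-\Phi(z^+)\big).\tag{20}$$

*The averaging.* By (18) and convexity, $\Phi(z^+)\le q\Phi(\tilde z)$. Thus $\Phi(\tilde z)-\Phi(z^+)\ge(1/q-1)\Phi(z^+)$, which gives the first inequality in (16). Moreover,

$$\Phi(\tilde z)-\Phi(z^+)\ge(1-q)\Phi(\tilde z)\ge\tfrac12(1-q)(\tilde z-z^*)^2\ge\tfrac12(\tilde z-z^+)^2.$$

By (20) and the Cauchy–Schwarz inequality,

$$R\ge\frac\omega{14}(z-z^+)^2\ge\frac1{40}(z-z^+)^2.$$

Since $z-z^+=(1+s)e/(1-s)$, the second inequality in (16) follows. ∎

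To measure optimality without reference to $L$, let

$$\Delta(x)=\|e\|^2+d^T(H+\lambda^*I)d+\lambda^*(1-\|p\|^2).$$

From (4) and $1-\|x\|^2\le1-\|p\|^2+2\|e\|$ we get

$$\|x\|\le1+\sqrt{\Delta(x)},\qquad f(x)-f(x^*)\le\tfrac12\Delta(x)+\lambda^*\sqrt{\Delta(x)}.\tag{21}$$

We can now state the counterpart of He's contraction inequality.

**Theorem 2.** *Assume (12), and let $x^0\in X$. Then all iterates lie in $X$ and satisfy $\|x^k-x^*\|^2\le6W(x^k)$. Moreover,*

$$W(x^{k+1})\le W(x^k)-\tfrac1{40}\|e^k\|^2,\tag{22}$$

$$\sum_{k\ge1}\Delta(x^k)\le47\,W(x^0).\tag{23}$$

*If $\lambda^*>\sigma$, then also*

$$\Big(1+\frac1{K_2}\Big)W(x^{k+1})\le W(x^k),\qquad K_2=\frac L2+\frac1{\lambda^*-\sigma}.\tag{24}$$

*Proof.* Lemma 3 gives the invariance of $X$. For $i\in N$ we have $|z_i-z_i^*|\ge|d_i|$, so

$$\omega_i\Phi(z_i,z_i^*)\ge\tfrac7{40}d_i^2\ge\tfrac16d_i^2.\tag{25}$$

Hence $\|d\|^2\le6W(x)$.

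For $i\notin N$ put $R_i=(\lambda+\lambda^*)w_i^2+2h_id_i^2+e_i^2$. By (7), (8) and Lemma 3,

$$W(x)-W(x^+)=\lambda^*(1-\|p\|^2)+\sum_iR_i,\tag{26}$$

and all terms on the right are nonnegative. Now (22) follows from (16), and (24) follows from (9) and (16).

It remains to prove (23). By (22) and (26), the first and third terms of $\Delta(x^k)$ have sums at most $40W(x^0)$ and $W(x^0)$. For $i\notin N$, the relations $\lambda^*\le1$ and $d=w+e$ give $R_i\ge\frac12(h_i+\lambda^*)d_i^2$. For $i\in N$, (16) and (25) give $R_i\ge\frac16(h_i+\lambda^*)(d_i^+)^2$. So the second terms, for $k\ge1$, have sum at most $6W(x^0)$. ∎

**Remark.** The same kind of function gives a short proof of Benoist's theorem [2]. For the unit circle and a line at height $\alpha\in[0,1)$, the Douglas–Rachford iteration is $z^+=(p_1,\ z_2+\alpha-p_2)$, with $r=\|z\|$ and $p=z/r$. For $z_1>0$ let $W=\Phi(z_1,\sqrt{1-\alpha^2})+(z_2-\alpha)^2$. Expansion gives

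$$W-W^+=\tfrac12p_1^2(r-1)^2+(1-\alpha^2)D(r)+r(p_2-\alpha)^2.$$

Hence $r\to1$ and $p_2\to\alpha$, and $z$ tends to $(\sqrt{1-\alpha^2},\alpha)$.

## 5. The Implementation and Its Global Convergence

The statements of this section are in the original scale. The condition $\mu\le1/(3\sigma)$ says that $I+3\mu H$ is positive semidefinite. It involves neither $c$ nor $a$. As the starting point we take

$$\bar x=-\mu(I+\mu H)^{-1}c,$$

which is one Levenberg–Marquardt step from the origin.

**Theorem 3.** *Let $0<\mu\le1/(3\sigma)$.*

(a) *If $\lambda^*>\sigma$, the sequence (2) with $x^0=\bar x$ converges R-linearly to the global solution of (1).*

(b) *Let $u\in E$ be a unit vector with $u^Tc\le0$. Suppose that $z^0=x^0-\mu(Hx^0+c)$ satisfies*

$$\|z^0\|\le2a,\qquad u^Tz^0>0.$$

*Then the sequence (2) converges to a global solution of (1). This includes the case $\lambda^*=\sigma$.*

*Proof.* We use the scale (5). If $\lambda^*+\sigma>1$, both assertions follow from Theorem 1. So assume (12).

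(a) For $x^0=\bar x$ we have

$$z^0=2\bar x,\qquad\bar x_i=\frac{h_i+\lambda^*}{h_i+1}\,x_i^*.\tag{27}$$

The fractions lie in $(0,1)$. Hence $\bar x\in X$, and (24) applies.

(b) By Lemma 2, $\|z^k\|\le2$ and so $\lambda_k\le1$ for all $k$. For $h_i=-s_i<0$, equation (6) reads

$$z_i^{k+1}=A_i^kz_i^k+g_i,\qquad A_i^k=\frac{1-s_i\lambda_k}{(1-s_i)(1+\lambda_k)}>0,\qquad g_i=-\frac{c_i}{1-s_i}.\tag{28}$$

If $\lambda^*=\sigma$, then $c\perp E$. By (28), the component of $z^k$ in $E$ is then a positive multiple of that of $z^0$, which is nonzero. In this case we replace $u$ by the direction of that component. We also choose for $x^*$ the solution whose component in $E$ is a nonnegative multiple of $u$.

In either case, take $u$ as the first basis vector. Since $g_1\ge0$, we have $z_1^{k+1}\ge A_1^kz_1^k>0$. Since $\lambda_k\le1$, the factor $A_i^k$ is nondecreasing in $s_i$, and so $A_i^k\le A_1^k$.

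Let $i\in N$ with $c_i\ne0$, and orient the $i$-th basis vector so that $g_i>0$. Then $x_i^*>0$ by (3). Suppose that $z_i^k\le0$ for all $k$. The numbers $\varrho_k=-z_i^k/z_1^k$ are then nonnegative and satisfy

$$\varrho_{k+1}\le\varrho_k-\frac{g_i}{z_1^{k+1}}\le\varrho_k-\frac{g_i}2,$$

which is impossible. So $z_i^k$ becomes positive, and by (28) it stays positive.

If $i\in N$, $i\ne1$ and $c_i=0$, then $x_i^*=0$ by (3) and the choice of $x^*$. Also $x_1^*\ge0$. Consequently $x^k\in X$ for all large $k$, and Theorem 2 applies from then on.

For $\lambda^*>\sigma$, convergence follows from (24). For $\lambda^*=\sigma$, (23) gives $\Delta(x^k)\to0$. Thus $\|x^k\|\to1$, and the component of $x^k$ orthogonal to $E$ tends to that of $x^*$. The component of $x^k$ in $E$ is $z_1^ku/(1+\sigma)$, a positive multiple of $u$. Therefore $x^k\to x^*$. ∎

The next theorem makes part (a) quantitative.

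**Theorem 4.** *Let $\lambda^*>\sigma$, $x^0=\bar x$ and $\gamma=\mu(\lambda^*-\sigma)$.*

(a) *If $\mu\le1/(4\sigma)$, then for all $k\ge0$*

$$\|x^k-x^*\|^2\le12a^2(1+\gamma^2+|\ln\gamma|)\Big(1+\frac1K\Big)^{-k},\qquad K=\frac{\mu L}2+\frac1\gamma+6.$$

(b) *If $\mu\le1/(3\sigma)$ and $\mu(\lambda^*+\sigma)\le1$, then for every $k\ge1$ there is a $j\in\{1,\dots,k\}$ with*

$$\|x^j\|\le a(1+\sqrt{\varepsilon_k}),\qquad f(x^j)-f(x^*)\le a^2\Big(\frac{\varepsilon_k}{2\mu}+\lambda^*\sqrt{\varepsilon_k}\Big),$$

*where $\varepsilon_k=47\,(1+2\ln(1/\gamma))/k$. This bound depends neither on $L$ nor on $n$.*

*Proof.* In the scale (5) we have $(I+H)(\bar x-x^*)=(\lambda^*-1)x^*$.

Assume first (12). For $i\notin N$, the $i$-th term of $W(\bar x)$ is at most $x_i^{*2}$. For $h_i=-s<0$ and $x_i^*\ne0$, (27) gives

$$\gamma\le\frac{z_i^0}{z_i^*}=\frac{2(\lambda^*-s)}{(1-s)(1+\lambda^*)}\le1.$$

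By (14), the $i$-th term is then at most $\omega_iz_i^{*2}\ln(1/\gamma)\le2x_i^{*2}\ln(1/\gamma)$. The terms with $x_i^*=0$ vanish. Hence

$$W(\bar x)\le1+2\ln(1/\gamma).$$

With (21) and (23) this proves (b). With (24) it proves (a) under (12).

It remains to prove (a) when $\sigma\le1/4$ and $\lambda^*+\sigma>1$. Then $\lambda^*-2\sigma>1/4$, so $K_1\le K$. Also $|1-\lambda^*|\le\gamma$, which gives $\|\bar x-x^*\|_M^2\le\frac53\gamma^2$. Since $M_{ii}\ge15/16$ for all $i$, the assertion follows from Theorem 1. ∎

For $L>0$ and $\mu=\min\big\{1/(4\sigma),\sqrt{2/(L(\lambda^*-\sigma))}\big\}$, part (a) holds with

$$K\le\sqrt{\frac{2L}{\lambda^*-\sigma}}+\frac{4\sigma}{\lambda^*-\sigma}+6.$$

The restriction $\mu<1/\|H\|$ would force $K>L/(\lambda^*-\sigma)$. Example 2 shows that the term $1/\gamma$ responsible for this is not an artefact of the proof.

Since $\lambda^*$ is unknown, we cover the case $\lambda^*=\sigma$ by a second, random start. This device is taken from [1].

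**The PC algorithm for indefinite problems**

1. Choose $\mu>0$ with $I+3\mu H$ positive semidefinite. Factorize $I+\mu H$ and compute $\bar x$.
2. Run (2) from $\bar x$.
3. If $\|\bar x\|<a$, draw a standard normal vector $v$ and run (2) in parallel from
$$\bar x+\frac{2(a-\|\bar x\|)}{\|(I-\mu H)v\|}\,v.$$
4. At each step form $P_\Omega[x^k-\mu(Hx^k+c)]$ for each run, and report the point with the smaller value of $f$.

**Corollary 1.** *For every problem (1) with $\sigma>0$, with probability one at least one run converges to a global solution, and the reported values tend to $f(x^*)$.*

*Proof.* If $\lambda^*>\sigma$, apply Theorem 3(a). If $\lambda^*=\sigma$, then $\mu\lambda^*<1$, and (27) gives $\|\bar x\|<a$. The second start satisfies $\|z^0\|\le2a$, and almost surely $z^0$ has a nonzero component in $E$. Since $c\perp E$, Theorem 3(b) applies. The reported points are feasible, which gives the last assertion. ∎

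## 6. Examples

We again take $\mu=a=1$.

**Example 1 (the range of $\mu$).** Let $n=1$, $H=-\sigma$ and $c<0$. Then $x^*=1$ and $\lambda^*=\sigma-c$. The map $z\mapsto z^+$ has three affine pieces, all with nonzero slope. Near $z^*$ the slope is $-\sigma/(1-\sigma)$.

For $1/2\le\sigma<1$ this slope has modulus at least one, so a sequence can converge to $z^*$ only by reaching it exactly. Only countably many starting points do so. For instance, with $\sigma=1/2$ and $c=-1$ the iterates from $\bar x$ are $2,0,2,0,\dots$. Thus the bound $\sigma<1/2$ in Theorem 1 is sharp, and the constant $1/3$ in Theorem 3 cannot be replaced by $1/2$.

For any $\sigma\in(0,1)$ and $-\sigma\le c<0$, the point $x=-1$ is a fixed point. So the condition $\lambda^*>2\sigma$ in Theorem 1 is also sharp.

**Example 2 (the rate).** Assume (12) and $\lambda^*>\sigma$. Let $H=\operatorname{diag}(-\sigma,L)$ with $0<L\ne1$, and $c=(0,-L-\lambda^*)^T$. Then $x^*=(0,1)^T$.

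If $z_1=0$ and $1\le z_2\le2$, then by (6) every step multiplies the error by exactly $(1+1/L)^{-1}$. If $z_1\ne0$ and $\|z\|\le2$, then by Theorem 2 and (28)

$$\frac{x_1^{k+1}}{x_1^k}\to\Big(1+\frac{\lambda^*-\sigma}{1-\sigma\lambda^*}\Big)^{-1}\ge\Big(1+\frac97(\lambda^*-\sigma)\Big)^{-1}.$$

Hence $K_2$ in (24) is best possible up to an absolute factor.

**Example 3 (the role of the ball).** Fix any $\sigma\in(0,1)$, and choose $\varphi\in(0,\pi/4)$ with $\sin^2\varphi<\sigma$. Let $v=(\cos\varphi,\sin\varphi)^T$, and replace the ball by the segment $\{tv\mid|t|\le1\}$. Take $c=0$ and $H=\operatorname{diag}(-\sigma,L)$ with $L>1$ large. Then $v^THv>0$, so the origin is the only stationary point.

Near the origin, the first equality in (6) reads $z^+=Tz$ with

$$T=(I+H)^{-1}\big(vv^T+H(I-vv^T)\big).$$

For large $L$,

$$\det T=\frac{L\cos^2\varphi-\sigma\sin^2\varphi}{(1-\sigma)(1+L)}>1,\qquad\det(I-T)=\frac{v^THv}{(1-\sigma)(1+L)}>0,$$

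$$\operatorname{tr}T=\frac{\cos^2\varphi-\sigma\sin^2\varphi}{1-\sigma}+\frac{\sin^2\varphi+L\cos^2\varphi}{1+L}>0.$$

The characteristic polynomial is therefore positive at $\pm1$, and the product of its roots exceeds one. So both eigenvalues have modulus greater than one, and a sequence can converge to the origin only by reaching it.

The map $z\mapsto z^+$ consists of three invertible affine pieces, and $z=(I-H)x$ with $I-H$ invertible. Hence (2) fails to converge from all but countably many starting points. For general compact convex sets, no positive bound on $\mu\sigma$ alone ensures convergence.

## 7. Conclusions

For $\mu\le1/(3\sigma)$, the PC method of Levenberg–Marquardt type remains a contraction method on the indefinite trust region problem. For large multipliers it contracts a norm on the whole space. For the others it contracts the function (15) on an invariant set. With the starting points of Section 5 it finds a global solution with probability one, using one factorization and a scaling that does not depend on the largest eigenvalue of $H$.

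We have not determined the exact threshold for $\mu\sigma$ when $\lambda^*\le2\sigma$; our results leave the interval between $1/3$ and $1/2$ open. We also make no claim that the scheme is faster in practice than the methods of [7,13].
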